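\documentclass{article}

\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\square$\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Sharp sampling exponents for finite-horizon regions of attraction of unknown Lipschitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many exact evaluations of an unknown Lipschitz vector field on $\R^n$ are needed to approximate its finite-horizon region of attraction. The state and target sets are compact and semi-algebraic, and bounds on the field and on its Lipschitz constant are given. Khattabi, Tacchi-B\'enard and Olaru proved that their worst-case inner approximation converges in volume along suitable datasets. We show that $N$ samples bring their inner and outer approximations within volume $O(N^{-1/n})$ of each other, with no transversality or boundary smoothness condition. If the inclusions need only hold with a prescribed probability, a new randomised construction reaches the faster rate $N^{-1/\nu}$ up to logarithms, where $\nu=\max\{2n/3,\,n-1\}$. Both exponents are optimal near every field that satisfies a nondegeneracy condition along one trajectory.
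\end{abstract}

\section{Introduction}

Knowing which initial states can be trusted is a basic requirement in the operation of a nonlinear system. When the dynamics are only available through measurements, this knowledge has a cost, counted in experiments. A data-driven method should therefore come with a relation between the size of the dataset and the part of the state space that it leaves undecided.

For polynomial models, Sum of Squares (SoS) programming yields converging outer~\cite{HK} and inner~\cite{KHJ} approximations of the Finite Horizon Region of Attraction (FH-RoA), and~\cite{STL} develops a general way to bound the degree in hierarchies of this kind. Without a model, piecewise affine Lyapunov functions are obtained from samples and Lipschitz bounds in~\cite{TLJ,KTGO}, while~\cite{Tang} gives error bounds for a kernel approach to the infinite-horizon problem.

Sample complexity has also been examined for forward reachable sets. In~\cite{LTSM}, a Hausdorff accuracy $r$ is shown to cost about $r^{-n}$ independent trajectory endpoints, with a minimax lower bound. The observations in that work are values of the flow, and no constraint is imposed along trajectories.

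Another line of work comes from numerical analysis. Random sampling improves on deterministic sampling for integration~\cite{Bakhvalov}, and multilevel methods extend this gain to integrals~\cite{HS} and initial value problems~\cite{DH} that depend on parameters.

Our starting point is the framework of Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO}, which turns samples of a Lipschitz field into a differential inclusion. Their Theorem~1 states that, along suitable datasets, the worst-case FH-RoA of this inclusion converges in volume to the true one. No rate follows, because the sampling radius in their proof depends on the unknown gradient of a nearly optimal certificate. The same dependence appears in their later work on optimal control~\cite{KTO2}. The present paper proves the rate $N^{-1/n}$, uniformly over the fields considered. It then constructs inner and outer approximations, valid with any prescribed confidence, whose exponent is strictly better in every dimension. Under a nondegeneracy condition, neither exponent can be improved, even by adaptive sampling. To our knowledge, these are the first such rates for this problem.

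Section~\ref{sec:setting} sets up the problem and states the geometric estimate behind the upper bounds. The main results are in section~\ref{sec:rates}. Section~\ref{sec:examples} applies them to the examples of~\cite{KTO} and discusses their limits. The proofs are collected in the appendices.

\noindent{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\Ball(x,r)$ for an open ball and $[N]\triangleq\{1,\dots,N\}$. A set $A$ has boundary $\partial A$, closure $\overline A$, complement $A^c$, indicator $1_A$ and Lebesgue measure $\vol(A)$. Symmetric difference is $\triangle$, Hausdorff measure of dimension $k$ is $\cH^k$, and $a_+\triangleq\max\{a,0\}$.

\section{Regions of attraction from samples}\label{sec:setting}

\subsection{Problem statement}

Let $\phi_t$ be the flow of the system $\dot x=f(x)$ on $\R^n$, and fix a horizon $T>0$. The following hypothesis is in force throughout.

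\begin{assumption}\label{asm:main}
The sets $X_T\subset X\subset\R^n$ are nonempty, compact and semi-algebraic. For known $M,B>0$, the field $f$ belongs to
$$\cF\triangleq\{g:\R^n\to\R^n \mid g \text{ is $M$-Lipschitz and } \|g\|<B \text{ on } X\}.$$
\end{assumption}

\begin{remark}
One sample at a point $x_1\in X$ provides a valid bound $B=\|f(x_1)\|+M\operatorname{diam}X+1$. Assumption~\ref{asm:main} thus covers all the fields allowed in~\cite{KTO}.
\end{remark}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $X,X_T,T,M,B$ and may change from line to line. The set of admissible paths and the FH-RoA are
\begin{align*}
\cA&\triangleq\{\gamma\in C^0([0,T])^n \mid \gamma([0,T])\subset X,\ \gamma(T)\in X_T\},\\
X_0(f)&\triangleq\{x\in X\mid (t\mapsto\phi_t(x))\in\cA\}.
\end{align*}
Following~\cite{KTO}, a dataset $D=\{(x_i,f(x_i))\}_{i\in[N]}$ with $N\geq1$ defines
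$$F_D(x)\triangleq\{y\in\R^n\mid \forall i\in[N],\ \|y-f(x_i)\|\le M\|x-x_i\|\}.$$
A \emph{solution} is a Lipschitz path $\xi$ on $[0,T]$ with $\dot\xi\in F_D(\xi)$ almost everywhere. The worst-case and best-case regions are
\begin{align*}
X_0^\star(D)&\triangleq\{x\in X\mid \text{every solution starting at $x$ is in }\cA\},\\
X_0(D)&\triangleq\{x\in X\mid \text{some solution starting at $x$ is in }\cA\}.
\end{align*}
If $g\in\cF$ interpolates $D$, its trajectories are solutions, so that
\begin{equation}\label{eq:sandwich}
X_0^\star(D)\subset X_0(g)\subset X_0(D).
\end{equation}
The coverage of the data is measured by $\rho_D(x)\triangleq\min_i\|x-x_i\|$ and $h_D\triangleq\max_X\rho_D$.

\subsection{The margin of a trajectory}

Equip $C^0([0,T])^n$ with the uniform norm, and define
\begin{equation}\label{eq:margin}
\mu(\gamma)\triangleq\dist(\gamma,\cA^c)-\dist(\gamma,\cA),\qquad m(x)\triangleq\mu\big(t\mapsto\phi_t(x)\big).
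\end{equation}
Being a signed distance in a normed space, $\mu$ is $1$-Lipschitz. Hence the \emph{margin} $m$ is $e^{MT}$-Lipschitz on $\R^n$, and $\{m>0\}\subset X_0(f)\subset\{m\ge0\}$. The next lemma says that few states have a small margin.

\begin{lemma}\label{lem:margin}
For all $f\in\cF$ and $\eta\ge0$, it holds $\vol(\{x\in X\mid |m(x)|\le\eta\})\le C\eta$.
\end{lemma}
\begin{proof}
See appendix~\ref{app:margin}.
\end{proof}

\begin{remark}
The lemma allows $X$ to have cusps, and trajectories to graze $\partial X$ or slide along it. The closest statement we know is qualitative: conditions are given in~\cite{BCRV} for a set swept by a Lipschitz flow to have a boundary of measure zero. In statistical learning, an inequality of this form is usually a hypothesis, known as a margin condition~\cite{MT}.
\end{remark}

\subsection{Illustration on a toy example}

The following planar example explains why distances are taken between paths. Let
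$$X=X_T=\{(a,b)\in[-1,1]^2\mid b^2\ge a^5\},\qquad f=(0,1),\qquad T=1/2.$$
This is a square with a thin slit $|b|<a^{5/2}$, $a>0$. For small $\eta$, the trajectories issued from $(0,\eta^{2/5})\times(-0.3,-0.2)$ cross the slit without ever being farther than $\eta$ from $X$. A margin based on the size of the constraint violation would thus be at most $\eta$ on a volume of order $\eta^{2/5}$. However, a nearby admissible path has to go around the tip of the slit, so that $|m(a,b)|\ge a$ on this rectangle.

\section{The convergence rates}\label{sec:rates}

\subsection{Worst-case and best-case approximations}

The first result makes~\cite[Theorem~1]{KTO} quantitative, for an arbitrary dataset.

\begin{theorem}\label{thm:sure}
Under Assumption~\ref{asm:main}, every dataset satisfies $X_0^\star(D)\subset X_0(f)\subset X_0(D)$ and
\begin{equation}\label{eq:sure}
\vol\big(X_0(D)\setminus X_0^\star(D)\big)\le C\,h_D.
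\end{equation}
Moreover:
\begin{itemize}
\item[(i)] For every $N\geq1$ there are $x_1,\dots,x_N\in X$, the same for all $f\in\cF$, for which this volume is at most $CN^{-1/n}$.
\item[(ii)] Let the $x_i$ be independent with a common law $\lambda$ of bounded support. Suppose that, for some $\kappa>0$, $\lambda(\Ball(x,r))\ge\kappa r^n$ for all $x\in X$ and $r\in(0,1]$. Then the expected volume is at most $C_\lambda N^{-1/n}$, where $C_\lambda$ also depends on $\lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
See appendix~\ref{app:sure}.
\end{proof}

\begin{remark}
For uniform samples in a box $X$, the radius $h_D$ is of order $(\log N/N)^{1/n}$. Statement (ii) shows that this logarithm does not affect the volume.
\end{remark}

\subsection{Polynomial certificates}

The same accuracy is reached by the inner linear program of~\cite{KTO}. With $\Gamma_D\triangleq\{(x,y)\mid x\in X,\ y\in F_D(x)\}$ and $\cL_yv\triangleq\partial_tv+y^\top\partial_xv$, this program minimises $\int_Xw(x)\,dx$ over $v\in C^1$ and $w\in C^0$, subject to
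\begin{equation}\label{eq:LP}
\begin{aligned}
&\cL_yv\le0 &&\text{on } [0,T]\times\Gamma_D,\\
&w\ge0,\quad w\ge1+v(0,\cdot) &&\text{on } X,\\
&v\ge0 &&\text{on } ([0,T]\times\partial X)\cup(\{T\}\times\overline{X\setminus X_T}).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:sos}
Let Assumption~\ref{asm:main} hold and $h_D>0$. Some polynomial pair $(v,w)$ satisfies all the inequalities in~\eqref{eq:LP} strictly and has cost at most $\vol(X\setminus X_0(f))+Ch_D$. For any feasible pair obeying this cost bound, the set $W=\{x\in X\mid w(x)<1\}$ satisfies
$$W\subset X_0^\star(D),\qquad \vol(X_0(f)\setminus W)\le Ch_D.$$
\end{proposition}
\begin{proof}
See appendix~\ref{app:sure}.
\end{proof}

\begin{remark}
Each domain in~\eqref{eq:LP} is a finite union of basic closed semi-algebraic sets, whose descriptions can be given a redundant ball inequality. A polynomial that is positive on such a set lies in its quadratic module~\cite{Putinar}. With these descriptions, the SoS hierarchy therefore meets the cost bound of Proposition~\ref{prop:sos} from some finite degree onwards.
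\end{remark}

\subsection{Approximations with a confidence level}

The set $X_0^\star(D)$ guards against a field whose interpolation errors all push in the same direction along a trajectory. If the field is fixed and the sample locations are then drawn at random, these errors can be made to cancel. The resulting exponent is
$$\nu\triangleq\max\{2n/3,\ n-1\}<n.$$

\begin{theorem}\label{thm:random}
Let Assumption~\ref{asm:main} hold and $\varepsilon,\delta\in(0,1/2]$. There is a random draw, independent of $f$, of at most
\begin{equation}\label{eq:budget}
C\,\varepsilon^{-\nu}\log^4\Big(\frac1\varepsilon\Big)\log\Big(\frac1{\varepsilon\delta}\Big)
\end{equation}
points of $X$, and a rule that builds two sets $\check X$, $\hat X$ from the draw and the values of $f$ at these points, with the following property. For each $f\in\cF$, with probability at least $1-\delta$,
$$\check X\subset X_0(f)\subset\hat X\qquad\text{and}\qquad\vol(\hat X\setminus\check X)\le\varepsilon.$$
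\end{theorem}
\begin{proof}
See appendix~\ref{app:random}.
\end{proof}

\medskip
The probability refers only to the draw: on the good event, every point of $\check X$ is safe. The construction expands $f$ on dyadic cubes, measures a random subset of the coefficients, and runs Picard iterations on the resulting sparse fields.

\begin{remark}
The multilevel principle is due to Heinrich, and $\nu$ is the exponent found by Heinrich and Sindambiwe~\cite{HS} for one-dimensional integrals with $n-1$ parameters and smoothness one. Theorem~\ref{thm:random} does not follow by treating the initial state as a parameter, as one could in~\cite{DH}, because a general Lipschitz family with $n$ parameters costs $\varepsilon^{-n}$ evaluations. Here the curves of integration are unknown, and slow trajectories visit too few cubes to average their errors. The second difficulty is resolved by sampling more densely near $\partial X\cup\partial X_T$, the only place where a slow trajectory can have a small margin.
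\end{remark}

\subsection{Lower bounds}

Lower bounds need some nondegeneracy: if $\vol(X_T)=0$, for instance, the empty set is an inner approximation with no volume error. One well-behaved trajectory is enough.

\begin{assumption}\label{asm:nd}
Some trajectory of $f$ is injective on $[0,T]$, stays in the interior of $X$, and ends at a point $z_\circ\in\partial X_T$. In a neighbourhood of $z_\circ$:
\begin{itemize}
\item $X_T$ coincides with $\{\Theta\ge0\}$, where $\Theta$ is $C^1$ and $\nabla\Theta(z_\circ)^\top f(z_\circ)\ne0$;
\item the Lipschitz constant of $f$ is strictly less than $M$.
\end{itemize}
\end{assumption}

Whenever $X_T$ is a $C^1$ domain near one of its boundary points interior to $X$, a small constant field transverse to the boundary satisfies this assumption.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{asm:main} and~\ref{asm:nd}, the following holds for all $N\ge1$, with constants that also depend on $f$.
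\begin{itemize}
\item[(i)] For every dataset $D$ of $N$ samples of $f$, there are $g_-,g_+\in\cF$ interpolating $D$ such that $X_0(f)\setminus X_0(g_-)$ and $X_0(g_+)\setminus X_0(f)$ have volume at least $cN^{-1/n}$. In particular,
$$\vol\big(X_0(f)\setminus X_0^\star(D)\big)\ge cN^{-1/n},\qquad \vol\big(X_0(D)\setminus X_0(f)\big)\ge cN^{-1/n}.$$
\item[(ii)] Consider any measurable procedure, possibly randomised and adaptive, that evaluates the field at most $N$ times and returns a set $\tilde X$. There is $g\in\cF$ with $\sup\|g-f\|\le CN^{-1/n}$ on which
$$\Prob\big(\vol(\tilde X\triangle X_0(g))\ge cN^{-1/\nu}\big)>1/8.$$
\item[(iii)] If the evaluation points are instead independent with a common bounded density, there is $g\in\cF$ on which $\E\vol(\tilde X\triangle X_0(g))\ge cN^{-1/n}$. Here $c$ also depends on the bound on the density.
\end{itemize}
\end{theorem}
\begin{proof}
See appendix~\ref{app:lower}.
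\end{proof}

\begin{remark}
By (i), no set that is safe for all interpolants beats the rate of Theorem~\ref{thm:sure}, even if the data are placed with full knowledge of $f$. By (ii), the budget~\eqref{eq:budget} is optimal up to logarithms when $\delta\le1/8$, even among methods that guarantee no inclusion. By (iii), uniform sampling cannot replace the design of Theorem~\ref{thm:random} over the whole class $\cF$.
\end{remark}

\section{Examples and limitations}\label{sec:examples}

\subsection{Examples in $\R$ and $\R^2$}

Both test systems of~\cite{KTO} are $1$-Lipschitz and equal $f(x)=2x(\|x\|^2-1/4)$ for $\|x\|\le1/2$. Take $M=T=1$, $X_T=\{\|x\|\le1/4\}$, and $X=[-1,1]$ or $X=[-0.8,0.8]^2$. For $0<\|x\|\le1/2$, the quantity $p=\|x\|^{-2}$ obeys $\dot p=p-4$, so $X_0(f)$ is the ball of radius $(4+12/e)^{-1/2}$. On $\partial X_T$, the radial speed is $-3/32$ and the Jacobian of $f$ has norm at most $3/8$. Assumption~\ref{asm:nd} therefore holds. The optimal volume errors for these systems are given by the first two columns below.

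\begin{center}
\begin{tabular}{l|ccc}
 & $n=1$ & $n=2$ & $n\ge3$\\ \hline
valid for all interpolants & $N^{-1}$ & $N^{-1/2}$ & $N^{-1/n}$\\
valid with fixed confidence (up to logarithms) & $N^{-3/2}$ & $N^{-3/4}$ & $N^{-1/(n-1)}$
\end{tabular}
\end{center}

In the second row, optimality is meant in the local minimax sense of Theorem~\ref{thm:lower}(ii).

\subsection{Computational challenges}

The results count noise-free samples and say nothing about running time. The constants in the upper bounds grow at least exponentially with $MT$ and depend on the dimension, so the gain in Theorem~\ref{thm:random} is asymptotic. Proposition~\ref{prop:sos} comes without a degree bound, and the sets of Theorem~\ref{thm:random} are not produced by an SoS program.

\section{Conclusion}

For Lipschitz dynamics and compact semi-algebraic constraints, the data-driven regions of~\cite{KTO} converge at rate $N^{-1/n}$ on well-spread data. Accepting a small probability of failure improves the rate to $N^{-1/\nu}$, up to logarithms. Both exponents are optimal under Assumption~\ref{asm:nd}. The exact logarithmic factors, the effect of measurement noise and an SoS implementation of the randomised construction are left open.

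\begin{thebibliography}{99}

\bibitem{HK} D.~Henrion and M.~Korda, ``Convex computation of the region of attraction of polynomial control systems,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.

\bibitem{KHJ} M.~Korda, D.~Henrion, and C.~N. Jones, ``Inner approximations of the region of attraction for polynomial dynamical systems,'' in \emph{IFAC NOLCOS}, 2013.

\bibitem{STL} C.~Schlosser, M.~Tacchi, and A.~Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436, 2024.

\bibitem{TLJ} M.~Tacchi, Y.~Lian, and C.~N. Jones, ``Robustly learning regions of attraction from fixed data,'' \emph{IEEE Trans. Automat. Control}, 2025.

\bibitem{KTGO} O.~Khattabi, M.~Tacchi-B\'enard, M.~Gulan, and S.~Olaru, ``Data-driven approximation of regions of attraction via an LP-based selection of PWA Lyapunov functions,'' arXiv:2605.19961, 2026.

\bibitem{Tang} W.~Tang, ``Data-driven domain of attraction estimation via convergent Koopman-Zubov approximation,'' arXiv:2608.01018, 2026.

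\bibitem{LTSM} J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada, ``Fundamental limits of sampling-based reachability: geometry and flow distortion,'' arXiv:2610.40473, 2026.

\bibitem{Bakhvalov} N.~S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' 1959; English translation in \emph{J. Complexity}, vol.~31, 2015.

\bibitem{HS} S.~Heinrich and E.~Sindambiwe, ``Monte Carlo complexity of parametric integration,'' \emph{J. Complexity}, vol.~15, 1999.

\bibitem{DH} T.~Daun and S.~Heinrich, ``Complexity of parametric initial value problems in Banach spaces,'' \emph{J. Complexity}, vol.~30, 2014.

\bibitem{KTO} O.~Khattabi, M.~Tacchi-B\'enard, and S.~Olaru, ``Convex computation of regions of attraction from data using Sums-of-Squares programming,'' arXiv:2507.14073, 2025.

\bibitem{KTO2} O.~Khattabi, M.~Tacchi-B\'enard, and S.~Olaru, ``Convex computation of cost bounds for data-driven nonlinear optimal control,'' arXiv:2611.32747, 2026.

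\bibitem{BCRV} F.~Boarotto, L.~Caravenna, F.~Rossi, and D.~Vittone, ``On the Lebesgue measure of the boundary of the evoluted set,'' arXiv:2107.06739, 2021.

\bibitem{MT} E.~Mammen and A.~B. Tsybakov, ``Smooth discrimination analysis,'' \emph{Ann. Statist.}, vol.~27, 1999.

\bibitem{Putinar} M.~Putinar, ``Positive polynomials on compact semi-algebraic sets,'' \emph{Indiana Univ. Math. J.}, vol.~42, 1993.

\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834. Springer, 2004.

\bibitem{Kurdyka} K.~Kurdyka, ``On a subanalytic stratification satisfying a Whitney property with exponent 1,'' in \emph{Real Algebraic Geometry}, Lecture Notes in Math. 1524. Springer, 1992.

\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

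\bibitem{EHJK} W.~E, M.~Hutzenthaler, A.~Jentzen, and T.~Kruse, ``Multilevel Picard iterations for solving smooth semilinear parabolic heat equations,'' \emph{Partial Differ. Equ. Appl.}, vol.~2, 2021.

\bibitem{CB} C.~Calcaterra and A.~Boldt, ``Lipschitz flow-box theorem,'' \emph{J. Math. Anal. Appl.}, vol.~338, 2008.

\end{thebibliography}

\appendix

\section{Volume of the states with a small margin}\label{app:margin}

The proof of Lemma~\ref{lem:margin} uses three known facts.
\begin{itemize}
\item[(F1)] A compact semi-algebraic set of dimension at most $k$ can be covered by $O(\eta^{-k})$ balls of radius $\eta\in(0,1]$. Its $\eta$-neighbourhood thus has volume $O(\eta^{n-k})$~\cite{YC}.
\item[(F2)] A bounded semi-algebraic set with empty interior has a finite semi-algebraic partition in which each piece is, in suitable orthonormal coordinates, the graph of a Lipschitz function over a subset of $\R^{n-1}$. This follows from the decomposition into L-regular cells~\cite{Kurdyka}.
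\item[(F3)] If $A$ is a compact subset of a Euclidean space and $H:A\to\R^k$ is $K$-Lipschitz, then $\int\#H^{-1}(u)\,du\le K^k\cH^k(A)$~\cite[2.10.11]{Federer}.
\end{itemize}
When $n=1$, the space $\R^{n-1}$ is a point of mass one and the set $Z$ below is empty.

\medskip
\begin{proof}
It suffices to bound the volume of $\{x\in X\mid|m(x)|<\eta\}$ for $\eta\in(0,1]$.

\emph{Step 1: decomposition of the boundary.}
By (F2), partition $\partial X$ into graphs $P_j$ of Lipschitz functions $\psi_j$ over semi-algebraic sets $V_j$. Extend each $\psi_j$ to a Lipschitz function on $\R^{n-1}$. Let $Z\subset\partial X$ be the union of the graphs of $\psi_j$ over $\partial V_j$. It is compact and semi-algebraic, of dimension at most $n-2$.

The sets $P_j\setminus Z=\overline{P_j}\setminus Z$ form a finite partition of $\partial X\setminus Z$ into relatively closed sets, so they are open in $\partial X$. Call their finitely many connected components \emph{sheets}. In its own coordinates $z=(z',z_n)$, a sheet has the form
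$$S=\{z\mid z'\in U,\ G(z)=0\},\qquad G(z)=z_n-\psi(z'),$$
where $U$ is open and the graph of $\psi$ over $\partial U$ lies in $Z$. Let $\ell\ge1$ be a common Lipschitz constant of the functions $G$.

For $p\in S$ and small $r$, the two connected sets $\{\|z'-p'\|<r,\ 0<\pm G(z)<r\}$ avoid $\partial X$. Each is therefore inside $X$ or inside $X^c$, and its status is locally constant in $p$. Since $X$ is closed and $p\in\partial X$, at least one is inside $X^c$. As $S$ is connected, we may orient the last axis so that
\begin{equation}\label{eq:side}
\text{every point of $S$ has a neighbourhood in which } X\subset\{G\le0\}.
\end{equation}

\emph{Step 2: reduction to a short time and one sheet.}
If $|m(x)|<\eta$, both an admissible and a non-admissible path lie at distance less than $\eta$ from the trajectory of $x$. Consequently,
\begin{equation}\label{eq:near}
\dist(\phi_T(x),\partial X_T)<\eta\qquad\text{or}\qquad \min_{t\in[0,T]}\dist(\phi_t(x),\partial X)<\eta.
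\end{equation}
The maps $\phi_{-t}$, $t\in[0,T]$, are $e^{MT}$-Lipschitz. By (F1), the first case accounts for a volume at most $C\eta$.

For the second case, cut $[0,T]$ into equal intervals whose length $\tau$ satisfies $\ell(e^{M\tau}-1)\le1/2$, and put $I=[0,\tau]$. Transporting by the flow, it suffices to bound the volume of the bounded open set of $x\in\R^n$ such that:
\begin{itemize}
\item[(a)] some continuous $\gamma:I\to X$ satisfies $\|\gamma(t)-\phi_t(x)\|<\eta$ on $I$;
\item[(b)] $\dist(\phi_{t_0}(x),\partial X)<\eta$ for some $t_0\in I$.
\end{itemize}
The map $(t,z)\mapsto\phi_{-t}(z)$ is $C$-Lipschitz on $I\times Z$, and this set is covered by $C\eta^{1-n}$ balls of radius $\eta$. Hence the points whose trajectory over $I$ comes within $15\ell^2\eta$ of $Z$ fill a volume at most $C\eta$. We discard them.

For the remaining points, (b) holds with some sheet $S$ in place of $\partial X$. Fix $S$ and call the corresponding open set $E$. For $x\in E$ and $t\in I$,
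\begin{equation}\label{eq:proj}
\text{if $\Ball(\phi_t(x),5\ell\eta)$ meets $S$, then $z'\in U$ for all $z$ in this ball.}
\end{equation}
Otherwise the ball would contain a point $y$ with $y'\in\partial U$, and $|G(y)|\le10\ell^2\eta$ because $G$ vanishes on $S$. The point $(y',\psi(y'))\in Z$ would then be within $15\ell^2\eta$ of $\phi_t(x)$.

\emph{Step 3: vertical lines.}
For $t\in I$, the map $\phi_t-\mathrm{id}$ is $(e^{M\tau}-1)$-Lipschitz. Thus $\phi_t$ is $\frac32$-Lipschitz and, for $u\in\R^{n-1}$ and $s_1<s_2$,
\begin{equation}\label{eq:mono}
G(\phi_t(u,s_2))-G(\phi_t(u,s_1))\ge(s_2-s_1)/2.
\end{equation}
There is therefore a unique $\theta_u(t)$, continuous in $t$, such that $p_u(t)\triangleq\phi_t(u,\theta_u(t))$ lies on $\{G=0\}$. The set $O_u=\{t\in I\mid p_u(t)\in S\}$ is open in $I$. If a component of $O_u$ does not contain $0$, its left endpoint $t$ satisfies $p_u(t)\in Z$. So $O_u$ has at most $1+k(u)$ components, where
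$$k(u)\triangleq\#\{(t,z)\in I\times Z\mid \phi_{-t}(z)'=u\}.$$
The coverings of Step~2 give $\cH^{n-1}(I\times Z)\le C$, and (F3) yields
\begin{equation}\label{eq:count}
\int k(u)\,du\le C.
\end{equation}

\emph{Step 4: an admissible path cannot cross a sheet.}
Let $x=(u,s)\in E$. Since $|G(\phi_{t_0}(x))|<\ell\eta$, inequality~\eqref{eq:mono} gives $|s-\theta_u(t_0)|<2\ell\eta$. Hence $\|p_u(t_0)-\phi_{t_0}(x)\|<3\ell\eta$, and $t_0\in O_u$ by~\eqref{eq:proj}. Let $O$ be the component containing $t_0$. We claim that $s$ is within $3\ell\eta$ of an endpoint of the interval $\theta_u(O)$.

If not, $[s-3\ell\eta,s+3\ell\eta]$ meets $\theta_u(O)$ and contains neither of its endpoints, so it is included in $\theta_u(O)$. We can then find $t_-,t_+\in O$ such that $\theta_u(t_\pm)=s\pm3\ell\eta$ and $|\theta_u-s|\le3\ell\eta$ between them. At all these times, $p_u(t)\in S$ is within $\frac92\ell\eta$ of $\phi_t(x)$, so $\gamma(t)'\in U$ by~\eqref{eq:proj}. Moreover, \eqref{eq:mono} and (a) give
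$$G(\gamma(t_-))\ge\tfrac32\ell\eta-\ell\eta>0,\qquad G(\gamma(t_+))\le-\tfrac32\ell\eta+\ell\eta<0.$$
Going from $t_-$ towards $t_+$, the first zero of $G\circ\gamma$ gives a point of $S$ that is a limit of points of $X\cap\{G>0\}$. This contradicts~\eqref{eq:side} and proves the claim.

The slice of $E$ above $u$ therefore has length at most $12\ell\eta(1+k(u))$. As $E$ is bounded, Fubini's theorem and~\eqref{eq:count} give $\vol(E)\le C\eta$. Summing over sheets and time intervals ends the proof.
\end{proof}

\section{Convergence rate of the data-based regions}\label{app:sure}

Comparing with the nearest sample, as in~\cite{KTO}, gives
\begin{equation}\label{eq:unc}
\|y-f(x)\|\le2M\rho_D(x)\qquad\text{for all } y\in F_D(x).
\end{equation}
The map $F_D$ has convex values, linear growth, and a graph that is closed jointly with the sample points. By the usual compactness of solution sets, $X_0(D)$ is closed and $X\setminus X_0^\star(D)$ is a countable union of closed sets, also jointly with the sample points. All the volumes and expectations below are thus defined.

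We begin with Theorem~\ref{thm:sure}.

\medskip
\begin{proof}
The inclusions are~\eqref{eq:sandwich}. Set $\bar\rho(z)\triangleq(\rho_D(z)-\dist(z,X))_+$. If $y$ is a point of $X$ nearest to $z$, then $\bar\rho(z)\le\rho_D(y)\le h_D$.

Let $\xi$ be a solution starting at $x\in X$, and put $a(t)=\|\xi(t)-\phi_t(x)\|$. While $\xi(t)\in X$, we have $\dist(\phi_t(x),X)\le a(t)$, so that $\rho_D(\xi(t))\le\bar\rho(\phi_t(x))+2a(t)$. By~\eqref{eq:unc}, $\dot a\le5Ma+2M\bar\rho(\phi_t(x))$. As long as $\xi$ has not left $X$, Gr\"onwall's lemma gives
$$a(t)\le R_D(x)\triangleq2Me^{5MT}\int_0^T\bar\rho(\phi_s(x))\,ds.$$

Now let $x\in X_0(D)\setminus X_0^\star(D)$. One solution from $x$ is admissible, so the trajectory of $x$ is within $R_D(x)$ of $\cA$. Another solution is not admissible. If it stays in $X$, the trajectory is within $R_D(x)$ of $\cA^c$. If it leaves $X$, then $\dist(\phi_t(x),X^c)\le R_D(x)$ at its exit time $t$, and translating the trajectory by constant vectors gives the same conclusion. Therefore
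\begin{equation}\label{eq:gap}
X_0(D)\setminus X_0^\star(D)\subset\{x\in X\mid|m(x)|\le R_D(x)\}.
\end{equation}
Since $R_D\le Ch_D$, Lemma~\ref{lem:margin} proves~\eqref{eq:sure}.

For (i), divide a cube containing $X$ into $\lfloor N^{1/n}\rfloor^n$ equal cubes. Choose a point of $X$ in each one that meets $X$, and complete the list arbitrarily. Then $h_D\le CN^{-1/n}$.

For (ii), put $h=N^{-1/n}$. For $y\in X$ and $r\le1$ we have $\Prob(\rho_D(y)\geq r)\le e^{-\kappa Nr^n}$, and $\rho_D(y)\le C_\lambda$ almost surely. Hence $\E\rho_D(y)^2\le C_\lambda h^2$, and the Cauchy--Schwarz inequality gives $\E R_D(x)^2\le C_\lambda h^2$. By~\eqref{eq:gap} and Markov's inequality, the expected volume is at most
$$\int_X\min\Big\{1,\frac{C_\lambda h^2}{m(x)^2}\Big\}dx\le Ch+C_\lambda\sum_{j\ge0}4^{-j}\,2^{j+1}h\le C_\lambda h.$$
Here Lemma~\ref{lem:margin} was applied to $\{|m|\le h\}$ and to each set $\{2^jh<|m|\le2^{j+1}h\}$.
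\end{proof}

\medskip
We turn to Proposition~\ref{prop:sos}. The correction by a multiple of $T-t$ is taken from~\cite{KTO}.

\medskip
\begin{proof}
Write $h=h_D$. For $t\in[-1,T]$ and $x\in\R^n$, let
$$u(t,x)\triangleq\min\Big\{\dist(\phi_{T-t}(x),X_T^c),\ \min_{0\le s\le T-t}\dist(\phi_s(x),X^c)\Big\}.$$
This function is locally Lipschitz, and $K$-Lipschitz in $x$ with $K=e^{M(T+1)}$. It vanishes on the domain of the last constraint in~\eqref{eq:LP}. It does not decrease along trajectories, so $\partial_tu+f^\top\partial_xu\ge0$ almost everywhere. Translating the trajectory of $x$ by constant vectors shows that $u(0,x)\ge m(x)$.

Mollify $u$ at a scale $r$, with a nonnegative kernel that only involves earlier times. The result $\tilde u$ is smooth near $[0,T]\times X$, where $\|\partial_x\tilde u\|\le K$ and $\partial_t\tilde u+f^\top\partial_x\tilde u\ge-MKr$. Choose $r$ so that $MKr\le h$ and $|\tilde u-u|\le h$ on this set. By~\eqref{eq:unc}, $\cL_y\tilde u\ge-K'h$ on $[0,T]\times\Gamma_D$, with $K'=1+2MK$.

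Let $\chi$ be smooth and non-increasing, equal to $0$ on $(-\infty,0]$ and to $-1$ on $[1,\infty)$. The pair
$$v=\chi\big(\tilde u/h-1-K'(T-t)\big),\qquad w=1+v(0,\cdot)$$
is feasible. Moreover, $0\le w\le1$, and $w(x)=0$ when $m(x)\ge(3+K'T)h$. Since $m\ge0$ on $X_0(f)$, Lemma~\ref{lem:margin} gives the cost bound. Adding $h(T+1-t)$ to $v$ and $h(T+2)$ to $w$ makes all the inequalities strict, at an extra cost $Ch$. The domains are compact, so a close enough polynomial approximation in the $C^1$ norm keeps these properties.

Finally, take any feasible pair and $x\in X\setminus X_0^\star(D)$. Some solution from $x$ remains in $X$ until it meets the domain of the last constraint in~\eqref{eq:LP}. As $v$ does not increase along it, $v(0,x)\ge0$ and $w(x)\ge1$. Thus $W\subset X_0^\star(D)\subset X_0(f)$, and
$$\int_Xw(x)\,dx\ge\vol(X\setminus W)=\vol(X\setminus X_0(f))+\vol(X_0(f)\setminus W),$$
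which proves the last assertion.
\end{proof}

\section{The randomised construction}\label{app:random}

This appendix proves Theorem~\ref{thm:random}. It combines multilevel sampling~\cite{HS} with fresh randomness at each Picard iteration, a device also found in~\cite{EHJK}.

\medskip
\begin{proof}
Let $\eta=2^{-J}$ for an integer $J\ge1$. We obtain a volume gap $C\eta$ from at most $CJ^4(J+\log(1/\delta))\eta^{-\nu}$ samples. The theorem follows by taking the least $J$ for which this gap is at most $\varepsilon$.

\emph{Step 1: extension.}
Whitney's operator~\cite[Ch.~VI, \S2.2]{Stein} extends $f|_X$ to a $C$-Lipschitz map on $\R^n$. Each value of the extension is a convex combination of at most $C$ values of $f$ on $X$, with nodes and weights independent of $f$. Multiply this extension by $(1-\dist(\cdot,X))_+$. Since $X_0(f)$ only depends on $f|_X$, we may replace $f$ by the result, at the price of $C$ samples in $X$ per evaluation.

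From now on, $f$ is $L$-Lipschitz with $1\le L\le C$, is bounded by $B$, and vanishes outside a fixed half-open cube $\Omega\supset X$ with integer vertices. The flow and the margin refer to this field, and Lemma~\ref{lem:margin} applies with $L$ in place of $M$.

\emph{Step 2: the design.}
Let $q$ range over the half-open dyadic cubes in $\Omega$ with side $r_q\in\{1,1/2,\dots,\eta\}$, and let $z_q$ be the centre of $q$. Put $\Delta_q=f(z_q)$ if $r_q=1$. Otherwise put $\Delta_q=f(z_q)-f(z_{q^+})$, where $q^+$ is the parent of $q$. Then $\|\Delta_q\|\le Cr_q$, and the telescoping sum $\bar f=\sum_q\Delta_q1_q$ satisfies $\|\bar f-f\|\le C\eta$ on $\R^n$. Define
$$d(z)=\dist(z,\partial X\cup\partial X_T),\qquad s_q=r_q+\inf_qd,\qquad p_q=\min\Big\{1,\frac{\Lambda r_q^3}{\eta^2s_q}\Big\},$$
where $\Lambda=\Lambda_0J(J+\log(1/\delta))$. The constant $\Lambda_0\ge1$ is fixed in Step~5, and the constants introduced until then do not depend on it.

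Draw independent Bernoulli variables $\omega_{k,q}$ of mean $p_q$, for $0\le k\le2J$, and set
$$f_k=\sum_q\frac{\omega_{k,q}}{p_q}\,\Delta_q1_q.$$
Only the pairs with $\omega_{k,q}=1$ require evaluations, at most two each. For every centre $x$ of a cube of side $\eta$, compute
\begin{equation}\label{eq:picard}
\gamma_0(t)=x,\qquad\gamma_{k+1}(t)=x+\int_0^tf_k(\gamma_k(s))\,ds\quad(0\le k\le2J),
\end{equation}
and let the estimated margin $\hat m$ equal $\mu(\gamma_{2J+1})$ on that cube.

\emph{Step 3: number of samples.}
The cubes of side $r$ with $s_q\le s$ lie in $\Omega\cap\{d\le Cs\}$. By (F1), there are at most $Csr^{-n}$ of them. Grouping the values $s_q\in[\eta,C]$ dyadically gives $\sum_{r_q=r}1/s_q\le CJr^{-n}$, hence
$$\sum_{r_q=r}p_q\le C\min\{r^{-n},\ J\Lambda\eta^{-2}r^{3-n}\}\le CJ\Lambda\eta^{-\nu}.$$
For the last inequality, use the first term when $r\ge\eta^{2/3}$. When $\eta\le r\le\eta^{2/3}$, use $\eta^{-2}r^{3-n}\le\max\{\eta^{1-n},\eta^{-2n/3}\}$.

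Summing over $r$ and $k$, the expected number of selected pairs is at most $\bar N=CJ^3\Lambda\eta^{-\nu}$. By Chernoff's bound, this number exceeds $6\bar N+\log_2(2/\delta)$ with probability at most $\delta/2$. In that event we take no samples and return $\check X=\emptyset$, $\hat X=X$. The announced budget is then always respected.

\emph{Step 4: bounds valid for every draw.}
Cubes with $p_q=1$ do not contribute to $f_k-\bar f$, and $s_q\le r_q+d(z)$ when $z\in q$. Therefore
\begin{equation}\label{eq:sup}
\|f_k(z)-\bar f(z)\|\le\frac{C\eta^2}{\Lambda}\sum_{q\ni z}\frac{r_q+d(z)}{r_q^2}\le\frac{C}{\Lambda}\big(\eta+d(z)\big).
\end{equation}
The left side vanishes outside $\Omega$, so it is also bounded by $C$.

Fix a centre $x$, and write
$$\sigma=\|f(x)\|,\qquad V(t)=f(\phi_t(x)),\qquad a_k(t)=\|\gamma_k(t)-\phi_t(x)\|.$$
Since $\|\dot V\|\le L\|V\|$ almost everywhere, $e^{-LT}\sigma\le\|V(t)\|\le e^{LT}\sigma$. The argument for~\eqref{eq:near} holds at any point of $\R^n$ and shows that $\min_td(\phi_t(x))\le|m(x)|$. Hence
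\begin{equation}\label{eq:dbar}
d(\phi_t(x))\le|m(x)|+Te^{LT}\sigma\qquad\text{for all }t\in[0,T].
\end{equation}
Put $\alpha=\eta+(|m(x)|+\sigma)/\Lambda$. By~\eqref{eq:sup} and~\eqref{eq:dbar}, for some constant $C_1\ge L$ and almost all $t$,
$$\|\dot\gamma_{k+1}(t)-V(t)\|\le C_1\alpha+C_1a_k(t).$$
The weighted errors $E_k=\max_te^{-2C_1t}a_k(t)$ thus satisfy $E_{k+1}\le C_1T\alpha+E_k/2$, with $E_0\le BT$. So $E_k\le C\alpha$ for $k\ge J$, and there is a constant $C_2\ge1$ such that
\begin{equation}\label{eq:burn}
a_k\le C_2\alpha\quad\text{and}\quad\|\dot\gamma_k-V\|\le C_2\alpha\ \text{ a.e.}\qquad(J+1\le k\le2J+1).
\end{equation}

Let $A=8C_2e^{LT}$ and require $\Lambda_0\ge2A$. Call $x$ \emph{fast} if $\sigma\ge\max\{A\eta,|m(x)|\}$, and \emph{slow} otherwise. This distinction does not depend on the draw. For a slow centre, $\sigma\le A\eta+|m(x)|$, and~\eqref{eq:burn} already gives
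\begin{equation}\label{eq:goal}
\max_ta_{2J+1}(t)\le C\eta+|m(x)|/2.
\end{equation}

\emph{Step 5: cancellation along fast trajectories.}
Let $x$ be fast and $J+1\le k\le2J$. Then $C_2\alpha\le e^{-LT}\sigma/4$. Cut $[0,T]$ into at most $C$ intervals of length at most $\log(5/4)/L$. On such an interval, with left endpoint $t_0$, we have $\|V(t)-V(t_0)\|\le\|V(t_0)\|/4$. By~\eqref{eq:burn}, the component of $\dot\gamma_k$ in the direction of $V(t_0)$ is then at least $e^{-LT}\sigma/2$.

Fix $t\in[0,T]$, and let $\tau_q$ be the time that $\gamma_k$ spends in $q$ during $[0,t]$. The preceding bound gives $\tau_q\le\min\{T,Cr_q/\sigma\}$. If $\tau_q>0$, then $s_q\le r_q+C\sigma$ by~\eqref{eq:dbar} and~\eqref{eq:burn}. Therefore
\begin{equation}\label{eq:occ}
\tau_qs_q\le Cr_q,\qquad\sum_q\tau_q\le(J+1)T.
\end{equation}
Condition on the draws of index less than $k$, which determine $\gamma_k$. Then
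$$\int_0^t(f_k-\bar f)(\gamma_k(s))\,ds=\sum_{q:\,p_q<1}Y_q,\qquad Y_q=\Big(\frac{\omega_{k,q}}{p_q}-1\Big)\tau_q\Delta_q,$$
is a sum of independent centred vectors. By~\eqref{eq:occ},
$$\|Y_q\|\le\frac{C\eta^2\tau_qs_q}{\Lambda r_q^2}\le\frac{C\eta}{\Lambda},\qquad
\sum_q\E\|Y_q\|^2\le\frac{C\eta^2}{\Lambda}\sum_q\frac{\tau_q^2s_q}{r_q}\le\frac{CJ\eta^2}{\Lambda}.$$
Bernstein's inequality, applied to each coordinate, shows that the norm of the sum exceeds $\eta$ with probability at most $2n\,e^{-c\Lambda/J}$.

Take a union bound over the fast centres, the $J$ values of $k$, and the multiples $t$ of $\eta$ in $[0,T]$. The total probability is at most
$$CJ\,2^{J(n+1)}e^{-c\Lambda_0(J+\log(1/\delta))}.$$
We now fix $\Lambda_0\ge2A$ so that this is at most $\delta/2$ for all $J$ and $\delta$. Outside this event, the integrals have norm at most $C\eta$ for every $t\in[0,T]$, since their integrands are bounded. Then~\eqref{eq:picard} gives
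$$a_{k+1}(t)\le C\eta+L\int_0^ta_k(s)\,ds,\qquad\text{hence}\qquad E_{k+1}\le C\eta+E_k/2.$$
As $E_{J+1}\le C$, these $J$ iterations yield $E_{2J+1}\le C\eta$. So~\eqref{eq:goal} also holds at the fast centres.

\emph{Step 6: the two sets.}
With probability at least $1-\delta$, the samples are taken and~\eqref{eq:goal} holds at every centre. Because $\mu$ and $m$ are Lipschitz, there is a constant $C_3$ such that, on this event,
$$|\hat m(z)-m(z)|\le C_3\eta+|m(z)|/2\qquad\text{for all }z\in X.$$
Return
$$\check X=\{z\in X\mid\hat m(z)>C_3\eta\},\qquad\hat X=\{z\in X\mid\hat m(z)\ge-C_3\eta\}.$$
If $m(z)\le0$ then $\hat m(z)\le C_3\eta$, and if $m(z)\ge0$ then $\hat m(z)\ge-C_3\eta$. This proves $\check X\subset X_0(f)\subset\hat X$. On $\hat X\setminus\check X$ we have $|m|\le4C_3\eta$, so Lemma~\ref{lem:margin} bounds the volume of this set by $C\eta$.
\end{proof}

\section{Optimality of the exponents}\label{app:lower}

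This appendix proves Theorem~\ref{thm:lower}, with constants that may depend on $f$. We change the speed of $f$ inside a flow box, in the Lipschitz form of~\cite{CB}. This reduces the problem to parametric integration, where the bump arguments of~\cite{Bakhvalov,HS} apply.

\medskip
\begin{proof}
\emph{Flow box.}
Let $\zeta$ be a regular $C^1$ parametrisation of $\{\Theta=0\}$ with $\zeta(0)=z_\circ$, and put
$$\Psi(u,s)\triangleq\phi_s(\zeta(u))=\zeta(u)+\int_0^sf(\Psi(u,s'))\,ds'.$$
The affine map $(u,s)\mapsto z_\circ+\partial_u\zeta(0)u+sf(z_\circ)$ is invertible by transversality. Its difference with $\Psi$ has a Lipschitz constant on $\Ball(0,r)$ that tends to $0$ with $r$. So $\Psi$ is a bi-Lipschitz homeomorphism near the origin and, by composition with the flow, near each point of $\{0\}\times[-T,0]$. It is injective on this compact segment. It is therefore bi-Lipschitz from a neighbourhood of the segment onto an open subset of $X$.

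Let $\varsigma$ be the sign of $\nabla\Theta(z_\circ)^\top f(z_\circ)$. Put $Q=[0,a]^{n-1}$ and $K=Q\times[-2a,-a]$, where $a\in(0,T/3]$ is so small that:
\begin{itemize}
\item $Q\times[-T-a,a]$ lies in the above neighbourhood;
\item for $u\in Q$ and $|s|\le a$, one has $\Psi(u,s)\in X_T$ if and only if $\varsigma s\ge0$;
\item the Lipschitz constant of $f$ is less than $M$ on an open ball containing $\Psi(K)$.
\end{itemize}

\emph{Changes of speed.}
Let $b:\R^n\to\R$ be $c_0$-Lipschitz and zero outside $K$. Define
$$f_b=\frac{f}{1+b\circ\Psi^{-1}}\ \text{ on }\Psi(K),\qquad f_b=f\ \text{ elsewhere},\qquad\beta_b(u)=\int_\R b(u,s)\,ds.$$
The difference $f_b-f$ is supported in $\Psi(K)$, and its supremum and Lipschitz constant are $O(c_0)$. Fix $c_0$ small enough that $|b|\le1/2$, $\|f_b\|<B$ on $X$, and $f_b$ is locally $M$-Lipschitz everywhere. Then $f_b\in\cF$ and $|\beta_b|\le a/2$.

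In the coordinates $\Psi$, the field $f_b$ reads $\dot u=0$, $\dot s=1/(1+b)$. For $u\in Q$ and $|s|\le a/2$, its trajectory from $\Psi(u,s-T)$ stays in $X$, crosses $\Psi(K)$, and reaches $\Psi(u,s-\beta_b(u))$ at time $T$. This initial state is thus in $X_0(f_b)$ exactly when $\varsigma(s-\beta_b(u))\ge0$. For any two such functions $b,b'$, it follows that
\begin{equation}\label{eq:reduce}
\vol\big(X_0(f_b)\setminus X_0(f_{b'})\big)\ge c\int_Q\big(\varsigma(\beta_{b'}(u)-\beta_b(u))\big)_+\,du.
\end{equation}

\emph{Proof of (i).}
Let $P\subset K$ consist of the preimages of the sample points lying in $\Psi(K)$, and let $b=c_0\dist(\cdot,P\cup K^c)$. For $r=cN^{-1/n}$ with $c$ small, the points within $r$ of $P\cup K^c$ fill at most half of $K$. Hence $\int b\ge cN^{-1/n}$. The fields $g_-=f_{\varsigma b}$ and $g_+=f_{-\varsigma b}$ interpolate $D$. Comparing each with $f$ through~\eqref{eq:reduce} gives the two volume bounds, and~\eqref{eq:sandwich} gives the rest.

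\emph{Proof of (ii).}
Divide $Q$ into $k^{n-1}$ equal cubes and $[-2a,-a]$ into $l$ equal intervals, where $l=k$ if $n\le3$ and $l=1$ if $n\ge4$. Take the least $k$ with $k^{n-1}l\ge4N$. The box $K$ is then divided into $k^{n-1}$ columns of $l$ cells. Let $\chi_{ij}$ be the function $\prod_{p=1}^n\min\{z_p,1-z_p\}$ on $[0,1]^n$, transported affinely to cell $j$ of column $i$ and extended by zero. For independent uniform signs $\omega_{ij}$, set
$$b_\omega=\frac{c_1}{k}\sum_{i,j}\omega_{ij}\chi_{ij},\qquad g_\omega=f_{b_\omega}.$$
For a small constant $c_1$, the function $b_\omega$ is $c_0$-Lipschitz. Also $\sup\|g_\omega-f\|\le C/k\le CN^{-1/n}$.

An evaluation of $g_\omega$ depends on at most one sign, which we reveal to the procedure. Condition on the internal randomness of the procedure and on the revealed signs. The output $\tilde X$ is then fixed, while the hidden signs remain independent and uniform. At least half of the columns have at least $l/2$ hidden signs.

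Let $S_i$ be the sum of the hidden signs of column $i$, and $Y=\sum_i|S_i|$. From $\E S_i^4\le3(\E S_i^2)^2$ and H\"older's inequality, $(\E S_i^2)^{1/2}\le\sqrt3\,\E|S_i|$. It follows that $\E Y\ge ck^{n-1}\sqrt l$ and, by Minkowski's inequality, $\E Y^2\le3(\E Y)^2$. The Paley--Zygmund inequality gives
$$\Prob(Y\ge\E Y/10)\ge0.27.$$

Let $\omega'$ be obtained by reversing all the hidden signs. It has the same conditional law as $\omega$ and produces the same output. Applying~\eqref{eq:reduce} in both directions,
$$\vol\big(X_0(g_\omega)\triangle X_0(g_{\omega'})\big)\ge c\,k^{-n}l^{-1}Y.$$
The error of $\tilde X$ is at least half of this for one of the two fields. By symmetry,
$$\Prob\big(\vol(\tilde X\triangle X_0(g_\omega))\ge c\,k^{-1}l^{-1/2}\big)\ge0.135>1/8.$$
Averaging over the conditioning shows that the same bound holds for some fixed $\omega$. Finally, $k^{-1}l^{-1/2}$ is at least $cN^{-3/(2n)}$ if $n\le3$, and at least $cN^{-1/(n-1)}$ if $n\ge4$. In both cases this is $cN^{-1/\nu}$.

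\emph{Proof of (iii).}
Near $z_\circ$, the set $X_T$ is the epigraph of a $1$-Lipschitz function in the direction of its inner unit normal $\mathbf n$ at $z_\circ$. Let $r=c_2N^{-1/n}$, with $c_2$ small. In this neighbourhood there are at least $cr^{1-n}$ disjoint balls $\Ball(z_j,r)\subset X$ centred on $\partial X_T$, each of sampling probability at most $1/(2N)$. For independent uniform $\omega_j\in\{0,1\}$, the field
$$g_\omega(x)=M\sum_j\omega_j\,(r-\|x-z_j\|)_+\,\mathbf n$$
belongs to $\cF$ and leaves each ball invariant. So $X_0(g_\omega)\cap\Ball(z_j,r)$ depends only on $\omega_j$.

Consider the points whose horizontal distance to $z_j$ is less than $r/16$ and which lie below the graph by a positive amount less than $r\min\{1/16,MT/2\}$. They fill a volume at least $cr^n$. If $\omega_j=0$, they stay outside $X_T$. If $\omega_j=1$, they move at speed at least $Mr/2$ until they enter $X_T$, which happens before time $T$, and they remain there.

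Each ball contains no sample with probability at least $1/2$, and the output is then independent of $\omega_j$. The expected error within each ball is therefore at least $cr^n$. Summing over the balls gives an expected error at least $cr$ on average over $\omega$, and hence for some fixed $\omega$.
\end{proof}

\end{document}
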